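# The Price of Weak Reachability in Markov Games: An Entropy Law for the Diameter Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent guarantees for decentralized learning in zero-sum Markov games assume only that some stationary policy pair induces an ergodic chain. They deteriorate with the smallest stationary probability of that pair. We determine how small this probability must be in terms of the diameter $D$, for a fixed number $n$ of states and a fixed number of actions. In the worst case, the inverse probability and the largest hitting time of the best pair both lie between $D^{\log_2 n-2}$ and $D^{\log_2 n+3}$, up to factors independent of $D$. With $m$ independently randomizing players the exponent is $\ln n/\mathsf H_m+O(m)$, where $\mathsf H_m$ is the entropy of a coin of bias $1/m$. The upper bound comes from a Kraft-type inequality for hitting times. We also consider learners whose played policies converge, with known transitions, observed actions and noisy rewards. Their asymptotic sample complexity for an equilibrium at all states has exponent $\log_2 n+O(1)$ in $D$.

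## 1. Introduction

Decentralized learning in zero-sum Markov games has mostly been analyzed under *strong reachability*. This asks that every stationary policy pair lead from any state to any other in expected time at most $L$ (Wei et al., 2021; Cai et al., 2023). Under this condition, Zhang (2026) obtains a payoff-based sample complexity that is linear in $L$, up to logarithms.

Chen et al. (2023) and Ouhamma and Kamgarpour (2024) work under *weak reachability*, which asks for just one pair $\pi_b$ that induces an irreducible and aperiodic chain. The latter paper uses Tsallis smoothing to obtain a sample complexity polynomial in the inverse accuracy. It also asks whether a bound on the diameter, the usual requirement for a single agent (Auer et al., 2008), is enough in games.

**Coverage challenge.** Weak reachability is a qualitative condition, but the resulting bounds depend on $\mu_{b,\min}$, the smallest stationary probability of $\pi_b$. One would like to replace $1/\mu_{b,\min}$ by a fixed power of the diameter $D$. A single agent can do so. Averaging the stationary state-action distributions of the fastest routes to the $n$ states and of the uniform policy gives an irreducible policy with all stationary probabilities at least $1/((n+1)(D+1))$.

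**Independence challenge.** With two players, this average is a correlated policy, which they cannot play by randomizing separately. Independent randomization produces unintended joint actions. At a state visited $D$ times in a row, these can cost a factor $D$, and such losses may compound. For the uniform pair, following one path at a time only bounds the hitting times by order $D^{n-1}$.

This leads to the question we study:

*In the worst case, what power of the diameter does the best pair in the weak reachability assumption have to pay?*

**Contributions.** We answer this question up to an additive constant in the exponent, for fixed numbers of states, actions and players.

- We construct games in which every stationary policy of $m$ independent players pays a factor of order $D$ for each $\mathsf H_m$ nats needed to name a state (Theorem 3.1).
- We prove that no game is worse, apart from an overhead $D^{m+1}$ and a factor independent of $D$ (Theorem 3.2). For two players the exponent is therefore $\log_2 n+O(1)$ (Corollary 3.3).
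- We show that this exponent governs the asymptotic cost of learning an equilibrium at all states from noisy rewards, for learners whose played policies converge (Theorem 3.4). The lower bound allows any amount of communication. The matching upper bound uses known transitions and observed actions.

## 2. Preliminaries

This section fixes the model and the quantities that we compare.

**Notations.** The simplex over a finite set $J$ is $\Delta^J$, and $\mathrm{Ent}(q)=\sum_j q_j\ln(1/q_j)$. For an integer $m\ge2$, we put
$$\theta=1/m,\qquad \mathsf H_m=\mathrm{Ent}(1-\theta,\theta),\qquad \mathsf E(q)=\mathrm{Ent}(q)/\mathsf H_m .$$
In particular, $\mathsf H_2=\ln2$.

### 2.1. Setting

A game has $m\ge2$ players, a set $\mathcal S$ of at most $n$ states, and at most $A$ actions per player, where $A\ge2$. The set of joint actions is $\mathcal E$, and the kernel is $P(s'|s,e)$.

A *product policy* is a stationary policy of the form $\pi(e|s)=\prod_i\pi^i(e^i|s)$. For $m=2$ we call it a pair. Every deterministic stationary policy is a product policy.

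Let $T^\pi_{s\to s'}$ be the expected first time $t\ge1$ at which the chain started at $s$ is in $s'$. If $\pi$ is irreducible with stationary distribution $\mu_\pi$, then $T^\pi_{s\to s}=1/\mu_\pi(s)$.

Rewards appear only in Theorem 3.4, where $m=2$ and the game is zero-sum with discount factor $\gamma$. With $v^i$ the discounted value of player $i$, the Nash gap at $s$ is
$$\mathrm{NG}_s(\pi)=\max_{\tilde\pi^1}v^1_{\tilde\pi^1,\pi^2}(s)+\max_{\tilde\pi^2}v^2_{\pi^1,\tilde\pi^2}(s).$$

### 2.2. Reachability assumptions in prior work

Write $L(\pi)=\max_{s,s'}T^\pi_{s\to s'}$. Strong reachability bounds $\sup_\pi L(\pi)$. The quantitative form of weak reachability concerns
$$L_\star=\inf_{\pi\text{ product}}L(\pi),\qquad \mu_\star=\sup_{\pi\text{ product, irreducible}}\ \min_s\mu_\pi(s).$$
These satisfy $L_\star\ge1/\mu_\star$.

The *diameter* is $\max_{s\ne s'}\min_\pi T^\pi_{s\to s'}$, so the policy may depend on the destination. The diameter is finite exactly when some product policy is irreducible. Throughout, $D\ge1$ is an upper bound on it.

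## 3. Construction and main results

We first describe the hard games and then state the bounds.

### 3.1. Tree games

Fix a finite binary tree in which every internal node has two children, and a real number $M\ge1$. The states are the nodes, and every player has the actions $0$ and $1$.

- At an internal node $v$, if all players choose $a$, the state moves to the child $va$ with probability $1/M$ and otherwise stays at $v$.
- At an internal node, if the players disagree, the state moves to the root.
- From a leaf, the state moves to the root.

If the tree has depth $k\ge1$, the diameter is at most $kM+1$. The uniform policy is irreducible and aperiodic, so weak reachability holds.

Let $q$ be the law of the leaf reached by descending from the root, choosing child $1$ with probability $\theta$ at each step.

### 3.2. Theoretical statement

**Theorem 3.1 (Entropy lower bound).** *In a tree game, every irreducible product policy satisfies*
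$$\sum_{\text{leaves }s}q_s\ln\frac1{\mu_\pi(s)}\ \ge\ \frac{\mathrm{Ent}(q)}{\mathsf H_m}\,\ln(mM).$$
*In particular, for two players and the complete tree of depth $k$, we have $\mu_\star\le(2M)^{-k}$.*

Our main result is that the same rate per nat is achievable in every game.

**Theorem 3.2 (Kraft-type upper bound).** *There is a constant $C=C(n,A,m)$ with the following property. In any game of diameter at most $D$, for any state $r$ and any $w\in\Delta^{\mathcal S}$, some product policy $\pi$ with full support satisfies*
$$\max\Big\{\frac1{\mu_\pi(s)},\ T^\pi_{r\to s},\ T^\pi_{s\to r}\Big\}\ \le\ C\,D^{m+1}\,(2D)^{\ln(1/w_s)/\mathsf H_m}$$
*for every state $s$ with $w_s>0$.*

For two players, assign to each state a length $\lambda_s$ obeying Kraft's inequality $\sum_s2^{-\lambda_s}\le1$. Then one pair reaches every $s$ from $r$ in expected time $O(D^{\lambda_s+3})$. Taking $w=q$ in a tree game shows that the coefficient $1/\mathsf H_m$ cannot be lowered. Since $\pi$ has full support, it is aperiodic whenever weak reachability holds, so it can serve as $\pi_b$.

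**Corollary 3.3 (Diameter exponent).** *Let $D\ge n\ge3$. Over games of diameter at most $D$, the suprema of $L_\star$ and of $1/\mu_\star$ both lie between*
$$(D/n)^{\ln(n/(2m))/\mathsf H_m}\qquad\text{and}\qquad C'(n,A,m)\,D^{\ln n/\mathsf H_m+m+1}.$$
*For $m=2$, the two exponents are $\log_2n-2$ and $\log_2n+3$.*

Since $\mathsf H_m\ge(\ln m)/m$, the two exponents differ by at most $3m+1$. Our constants $C$ and $C'$ are doubly exponential in $n$, so the upper bounds describe the regime of fixed $n$ and large $D$. The lower bounds are explicit for all $n$.

We now turn to learning in two-player zero-sum games. Rewards lie in $[-1,1]$. Given the state and joint action, they are drawn independently from an unknown law. The players know $P$, and they share all observations and a random seed.

At time $t$ the players select a pair $\pi_t$ and draw their actions from it independently. After $N$ steps they output a pair $\hat\pi_N$, which need not equal $\pi_N$. Following Bowling and Veloso (2001), we call the learner *convergent* if $\pi_t$ converges almost surely under every reward law. Its risk is
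$$\mathcal R_N=\sup_{\text{reward laws}}\mathbb E\big[\max_s\mathrm{NG}_s(\hat\pi_N)\big].$$

**Theorem 3.4 (Convergent learners).**

1. *In the two-player complete tree game of depth $k$, which has $n=2^{k+1}-1$ states and diameter at most $kM+1$, every convergent learner satisfies*
$$\liminf_{N\to\infty}N\mathcal R_N^2\ \ge\ \tfrac1{400}\,(M/4)^k .$$
2. *For every two-player kernel of diameter at most $D$, some convergent learner satisfies*
$$\limsup_{N\to\infty}N\mathcal R_N^2\ \le\ C''(n,A)\,(1-\gamma)^{-2}\,D^{\log_2n+5}.$$

Part 1 also covers convergent payoff-based learners that do not know $P$. It concerns the gap at the worst state, which is the quantity bounded in Appendix C.3 of Ouhamma and Kamgarpour (2024). We make no such claim for a single initial state known in advance.

**Comparison with state-of-the-art.** The bound of Ouhamma and Kamgarpour (2024) depends on $\mu_{b,\min}$ through their Lemma B.5. It also depends, through their constant $c_\eta$, on the smallest stationary probability of the policies played. Theorem 3.1 limits both quantities, for every choice of $\pi_b$ and every regularizer. Theorem 3.2 shows that this limit on coverage is essentially attained. We bound hitting times and stationary probabilities; we do not bound mixing times.

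For one agent, covering a state space by averaging occupancy measures is standard (Hazan et al., 2019), and Al Marjani et al. (2021) study the constraints that navigation places on learning. Brice et al. (2026) study teams without shared randomness that pursue one reachability objective against an adversary. Here there is no adversary to exploration, and the difficulty is to serve many destinations with one policy. We are not aware of earlier work that determines the exponent in Corollary 3.3.

## 4. Proof sketch

Complete proofs are in the appendices. The following calculation explains the constant.

Suppose that at an internal node each player chooses action $1$ with probability $p=M^{a-1}$, where $0\le a<1$. Disagreement has probability of order $p$, while agreement on $1$ has probability $p^m$. The two children are then reached with probabilities of order $M^{-a}$ and $M^{-(m-(m-1)a)}$. With weights $(1-\theta,\theta)$, the two exponents average to $1$ for every $a$. Thus one node conveys $\mathsf H_m$ nats and costs one factor $M$.

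The work lies in showing that cycles and multiple timescales cannot raise this cost.

### 4.1. An entropy potential

A *stopped game* has a finite state set $X$, joint actions $\mathcal E$, a substochastic kernel $P$ and a horizon $\tau\ge1$. After each step, play stops with probability $1/\tau$. It also stops with the mass missing from $P$.

A *target* is a pair $j=(s_j,e_j)\in X\times\mathcal E$. Let $d^\pi_u(j)$ be the expected number of times $j$ is played under $\pi$ from state $u$. Let $V_u(j)$ be the maximum of this quantity over all policies.

For a finite nonempty list $J$ of targets, with repetitions allowed, and for $\ell\in\mathbb R^J$, define
$$\Phi_\tau(\ell)=\max\big\{\langle q,\ell\rangle+\mathsf E(q)\ln\tau\ :\ q\in\Delta^J,\ \ \mathsf E(q)=0\text{ or }\mathsf E(q)\ge1\big\}.$$

**Proposition 4.1.** *There is $c_n\in(0,1]$, depending only on $n,A,m$, with the following property. For every stopped game with $|X|\le n$, every $r\in X$, and every $J$ and $\ell$, some product policy satisfies*
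$$d_r^\pi(j)\ \ge\ c_n\,V_r(j)\,e^{\ell_j-\Phi_\tau(\ell)}\qquad\text{for all }j\in J. \tag{1}$$

This proposition needs no reachability assumption. Excluding $0<\mathsf E(q)<1$ from the maximum strengthens the statement, and the induction relies on this.

### 4.2. Induction

**Splitting.** If the round trip between $r$ and some state is unlikely within the horizon, a group of states can be split off. All targets in the group are replaced by one target, the entrance to the group. The chain rule for entropy shows that $\Phi_\tau$ does not increase.

**Lengthening the horizon.** Otherwise, we shorten the horizon to the value $\tau_0$ at which splitting becomes possible. Restoring the horizon multiplies each $V_r(j)$ by at most a constant times $\tau/\tau_0$. The potential pays for this factor unless one target dominates.

**Valves.** A dominant target is handled by a fixed-point construction. The players follow the optimal policy for that target at heavily visited states, and they divert a capped flow to the other targets. The same construction turns Proposition 4.1 into Theorem 3.2.

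Splitting by timescale is inspired by the cycle decomposition of Freidlin and Wentzell (2012). The special role of a dominant target is inspired by heavy-path decomposition (Sleator and Tarjan, 1983). The entropy bookkeeping is that of source coding (Cover and Thomas, 2006).

## 5. Conclusion

For fixed numbers of states and actions, the best pair allowed by weak reachability has worst-case hitting time $D^{\log_2n+O(1)}$. With $m$ players, the exponent is $\ln n/\mathsf H_m+O(m)$. A better regularizer therefore cannot make the coverage of a stationary pair a fixed power of the diameter. In the learning model of Theorem 3.4, avoiding this cost requires correlated actions or policies that do not converge.

We leave open the exact additive term in the exponent, and the best dependence of the constant in Theorem 3.2 on $n$.

## A. Notations

The following notation is used for stopped games.

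| Symbol | Meaning |
|---|---|
| $P_\pi$ | transition matrix of $\pi$ |
| $d_u^\pi(s)$ | $\sum_e d_u^\pi(s,e)$, which is at most $\tau$ |
| $h(u,v)$ | maximal probability of reaching $v$ from $u$ before stopping, with $h(u,u)=1$ |
| superscript $Y$ | the game that also stops on leaving $Y\subseteq X$ |
| superscript $[\tau]$ | the horizon, when several are in use |
| $(X,\tau,r)$ is *$c$-good* | for all $J$ and $\ell$, some product policy satisfies (1) with $c$ in place of $c_n$ |

## B. Supporting lemmas

### B.1. Stopped games

We use the following facts on finite Markov decision processes (Puterman, 1994, Chapters 6 and 7). For a discounted reward, or for the expected time to reach a state that is reachable from everywhere, one deterministic stationary policy is optimal from all initial states, even among history-dependent policies. Its value solves the Bellman equation.

Concatenating policies and using the Markov property gives
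$$h(u,w)\ge h(u,v)h(v,w),\qquad V_u(j)\ge h(u,v)V_v(j),\qquad V_u(j)=h(u,s_j)V_{s_j}(j). \tag{2}$$
For $u,s_j\in Y$, splitting a trajectory at its first exit from $Y$ gives
$$V_u(j)\le V_u^Y(j)+\sum_{v\notin Y}h(u,v)V_v(j). \tag{3}$$
The quantities $h$, $V$ and $d^\pi$ are continuous and nondecreasing in $\tau$.

**Lemma B.1 (Changing the horizon).** *Let $\tau_0\le\tau_1\le\tau$. Suppose that $h^{[\tau_0]}(r,u)\ge\delta>0$ for all $u\in X$. Then, for every target $j$,*
$$\max_uV_u^{[\tau_1]}(j)\le V_r^{[\tau_1]}(j)/\delta,\qquad V_r^{[\tau_1]}(j)\ge\delta\,(\tau_1/\tau)\,V_r^{[\tau]}(j).$$

*Proof.* The first inequality follows from (2).

For the second, let $\pi$ attain $V_r^{[\tau]}(j)$. Put $R=(I-(1-1/\tau)P_\pi)^{-1}$, and define $R_1$ in the same way with $\tau_1$. The resolvent identity reads
$$R=\big(I+(1/\tau_1-1/\tau)RP_\pi\big)R_1 .$$
The first factor is nonnegative, with row sums at most $\tau/\tau_1$. Hence $V_r^{[\tau]}(j)\le(\tau/\tau_1)\max_uV_u^{[\tau_1]}(j)$, and the first inequality applies. ∎

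### B.2. The potential

**Lemma B.2.** *Let $1\le\tau_0\le\tau$.*

1. *We have $\Phi_\tau(\ell)\ge\Phi_{\tau_0}(\ell)\ge\max_j\ell_j$. If $\Phi_{\tau_0}(\ell)>\max_j\ell_j$, then $\Phi_\tau(\ell)\ge\Phi_{\tau_0}(\ell)+\ln(\tau/\tau_0)$.*
2. *If $\ell=(\ell',\ell'')$ with $\ell'$ nonempty, then $\Phi_\tau(\Phi_\tau(\ell'),\ell'')\le\Phi_\tau(\ell)$.*
3. *If $\ell=(\ell_0,\ell')$ with $\ell_0\in\mathbb R$ and $\ell'$ nonempty, then $\Phi_\tau(\ell)\ge(1-\theta)\ell_0+\theta\,\Phi_\tau(\ell')+\ln\tau$.*

*Proof.* Call $q$ admissible if $\mathsf E(q)=0$ or $\mathsf E(q)\ge1$.

1) Point masses are admissible, and $\mathsf E\ge0$. If $\Phi_{\tau_0}(\ell)>\max_j\ell_j$, the maximizer has $\mathsf E(q)\ge1$. Use the same $q$ at horizon $\tau$.

2) Let $q'$ be a maximizer for $\ell'$, and let $q$ be a maximizer for $(\Phi_\tau(\ell'),\ell'')$. Spread the first coordinate $q_*$ of $q$ according to $q'$, and call the result $\bar q$. The chain rule gives $\mathsf E(\bar q)=\mathsf E(q)+q_*\mathsf E(q')$. So the objective of $\bar q$ equals the left-hand side.

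If $\mathsf E(q)\ge1$, then $\mathsf E(\bar q)\ge1$. If $q$ is a point mass, then $\bar q$ is $q'$ or a point mass. In both cases $\bar q$ is admissible.

3) Take $q=(1-\theta,\theta q')$, where $q'$ is a maximizer for $\ell'$. It satisfies $\mathsf E(q)=1+\theta\,\mathsf E(q')\ge1$. ∎

### B.3. Valves

Let $\sigma$ be a deterministic policy and $\pi$ a product policy. For $p\in(0,1]^X$, define a product policy $\pi_p$ as follows. At state $s$, each player independently draws from $\pi^i$ with probability $p(s)$, and plays $\sigma^i(s)$ otherwise.

**Lemma B.3 (Valve).** *Let $0<\lambda\le1\le B$, and let $p\mapsto\nu_p\in[0,B]^X$ be continuous on $(0,1]^X$. There is a $p$ such that $\nu=\nu_p$ has the following properties.*

1. *For every $s$, we have $\nu(s)\big(1-\pi_p(\sigma(s)|s)\big)\le m\,\lambda^{1/m}B^{1-1/m}$.*
2. *Let $\tau_0\ge1$. Suppose that $\nu(r)\ge\lambda$ and that $\nu(v)\ge(1-1/\tau_0)\sum_s\nu(s)P_{\pi_p}(s,v)$ for all $v\neq r$. Then, for all $(s,e)$,*
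$$\nu(s)\,\pi_p(e|s)\ \ge\ (\lambda/\tau_0)\,d_r^{\pi,[\tau_0]}(s,e).$$

*Proof.* Consider the map
$$p\mapsto\Big(\big(\lambda/\max\{\lambda,\nu_p(s)\}\big)^{1/m}\Big)_{s\in X}.$$
It sends the cube $[(\lambda/B)^{1/m},1]^X$ continuously into itself. By Brouwer's theorem it has a fixed point, at which
$$\nu(s)\,p(s)^m=\min\{\nu(s),\lambda\}.$$

1) The joint action differs from $\sigma(s)$ with probability at most $mp(s)$. Moreover,
$$\nu(s)p(s)=\nu(s)^{1-1/m}\big(\nu(s)p(s)^m\big)^{1/m}\le B^{1-1/m}\lambda^{1/m}.$$

2) Since $\pi_p(e|s)\ge p(s)^m\pi(e|s)$, we have
$$\nu(s)\pi_p(e|s)\ge\min\{\nu(s),\lambda\}\,\pi(e|s). \tag{4}$$
Let $G_t(v)$ be $\lambda/\tau_0$ times the expected number of visits to $v$ before time $t$, under $\pi$, from $r$, at horizon $\tau_0$. Then $G_0=0$, and $G_t\le\lambda$ for all $t$.

We show by induction that $G_t\le\nu$. At $r$, this follows from $\nu(r)\ge\lambda$. For $v\ne r$, the induction hypothesis and (4) give
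$$G_{t+1}(v)=(1-1/\tau_0)\sum_sG_t(s)P_\pi(s,v)\le(1-1/\tau_0)\sum_s\nu(s)P_{\pi_p}(s,v)\le\nu(v).$$
Thus $G_t\le\min\{\nu,\lambda\}$ for all $t$. Let $t\to\infty$ and apply (4) once more. ∎

## C. Upper bound analysis

Define the round-trip probability
$$g(\tau)=\min_{u\in X}h^{[\tau]}(r,u)\,h^{[\tau]}(u,r).$$
Put $K=n^2A^m$, $\eta_0=1$ and $\eta_{i+1}=\eta_i^2/(2nK)$.

### C.1. Splitting

**Lemma C.1.** *Let $|X|=n\ge2$, and suppose that Proposition 4.1 holds for $n-1$. If $g(\tau)\le\eta_n$, then $(X,\tau,r)$ is $c$-good with $c=c_{n-1}^2\eta_n/(2K)$.*

*Proof.* Put $\phi(v)=h(r,v)$. If $\phi$ vanishes somewhere, delete those states. They are never visited, and their targets have $V_r(j)=0$, so the induction hypothesis gives the claim.

Otherwise define
$$\hat h(u,v)=\phi(u)h(u,v)/\phi(v).$$
By (2), we have $\hat h\le1$ and $\hat h(u,w)\ge\hat h(u,v)\hat h(v,w)$. By assumption, some $u\ne r$ has $\hat h(u,r)\le\eta_n$.

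**The partition.** One of the $n$ intervals $(\eta_{i+1},\eta_i]$, for $0\le i<n$, contains none of the $n-1$ numbers $\hat h(u,v)$ with $v\ne u$. Let $\eta$ be its right endpoint, and set
$$Y=\{u\}\cup\{v:\hat h(u,v)>\eta\},\qquad Z=X\setminus Y.$$
Then $r\in Z$. For $y\in Y$ and $v\in Z$, we have $\hat h(u,y)\ge\eta$ and $\hat h(u,v)\le\eta^2/(2nK)$. Hence $\hat h(y,v)\le\eta/(2nK)$. Using (2), for every target $j$,
$$\phi(y)\,h(y,v)\,V_v(j)\ \le\ \frac{\eta}{2nK}\,\phi(v)V_v(j)\ \le\ \frac{\eta}{2nK}\,V_r(j). \tag{5}$$

**Targets in $Z$.** Let $s_j\in Z$. By (2) and (5) with $v=s_j$, we have $\sum_{y\in Y}\phi(y)V_y(j)\le V_r(j)/2$. Then (3) gives
$$V_r^Z(j)\ge V_r(j)/2. \tag{6}$$

**Targets in $Y$.** Decompose a trajectory from $r$ to $u$ at its first entrance into $Y$. This gives
$$\phi(u)\le\sum_{s\in Z,\ e\in\mathcal E,\ y\in Y}V_r^Z(s,e)\,(1-1/\tau)P(y|s,e)\,h(y,u).$$
The sum has at most $K$ terms. So there are a target $j_*$ in $Z$ and a state $y_*\in Y$ such that
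$$W:=V_r^Z(j_*)\,(1-1/\tau)P(y_*|j_*)\quad\text{satisfies}\quad W\,h(y_*,u)\ge\phi(u)/K .$$
Under some policy, $W$ is the probability that the first entrance into $Y$ goes through $j_*$ to $y_*$. Hence $W\le\phi(y_*)$.

Now let $s_j\in Y$. By (2),
$$W\,V_{y_*}(j)\ \ge\ \frac{\phi(u)h(u,s_j)V_{s_j}(j)}K\ \ge\ \frac{\eta\,\phi(s_j)V_{s_j}(j)}K\ =\ \frac\eta K\,V_r(j).$$
By (3), (5) and $W\le\phi(y_*)$,
$$W\big(V_{y_*}(j)-V^Y_{y_*}(j)\big)\le\frac\eta{2K}\,V_r(j).$$
Subtracting, we obtain
$$W\,V^Y_{y_*}(j)\ \ge\ \frac\eta{2K}\,V_r(j). \tag{7}$$

**Gluing.** Split $\ell=(\ell^Y,\ell^Z)$ according to the location of the targets. If $\ell^Y$ is empty, the induction hypothesis on $Z$ and (6) give the claim.

Otherwise put $\ell_*=\Phi_\tau(\ell^Y)$, and apply the induction hypothesis twice:

- on $Y$, from $y_*$, with the levels $\ell^Y$;
- on $Z$, from $r$, with the levels $\ell^Z$ and the additional target $j_*$ at level $\ell_*$.

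By Lemma B.2(2), the potential in the second application is at most $\Phi_\tau(\ell)$. Let $\pi$ agree with the first policy on $Y$ and with the second on $Z$.

The targets in $Z$ are served by (6). For $s_j\in Y$, count only the visits made during the first stay in $Y$, when $Y$ is entered through $j_*$ at $y_*$. This gives
$$d_r^\pi(j)\ \ge\ c_{n-1}W\,e^{\ell_*-\Phi_\tau(\ell)}\cdot c_{n-1}V^Y_{y_*}(j)\,e^{\ell_j-\ell_*}.$$
Inequality (7) and $\eta\ge\eta_n$ finish the proof. ∎

### C.2. Lengthening the horizon

**Lemma C.2.** *Let $|X|\le n$ and $1\le\tau_0\le\tau$. Suppose that $h^{[\tau_0]}(r,u)\ge\delta>0$ for all $u$, and that $(X,\tau_0,r)$ is $c$-good with $c\le1$. Then $(X,\tau,r)$ is $cb\delta$-good, where $b=(\delta/(2mn))^m$.*

*Proof.* Fix $J$ and $\ell$. Since occupancies grow with the horizon, it is enough to bound them from below at any horizon up to $\tau$.

**Case 1: $\Phi_{\tau_0}(\ell)>\max_j\ell_j$.** Use the policy given at horizon $\tau_0$. By Lemmas B.1 and B.2(1), its occupancy of $j$ is at least
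$$c\,\delta\,\frac{\tau_0}\tau\,V_r^{[\tau]}(j)\,e^{\ell_j-\Phi_{\tau_0}(\ell)}\ \ge\ c\,\delta\,V_r^{[\tau]}(j)\,e^{\ell_j-\Phi_\tau(\ell)}.$$

**Case 2: $\Phi_{\tau_0}(\ell)=\max_j\ell_j$.** Write $\ell=(\ell_0,\ell')$, where $\ell_0$ is the maximum and belongs to the target $j_0$. If $\ell'$ is empty, play optimally for $j_0$.

Otherwise let $y=\Phi_{\tau_0}(\ell')$. Lemma B.2(3) at horizon $\tau_0$ gives $\theta(\ell_0-y)\ge\ln\tau_0$. Define
$$\tau_1=\min\{\tau,\ e^{\theta(\ell_0-y)}\}\in[\tau_0,\tau],\qquad S=\ell_0+\ln(\tau/\tau_1).$$
By parts 1 and 3 of Lemma B.2,
$$S=\max\{\ell_0,\ (1-\theta)\ell_0+\theta y+\ln\tau\}\ \le\ \Phi_\tau(\ell). \tag{8}$$

Let $\sigma$ be a deterministic policy that is optimal for $j_0$ at horizon $\tau_1$, from all states. Let $\pi$ be the policy given at horizon $\tau_0$ for the levels $\ell'$. Apply Lemma B.3 with
$$\nu_p(s)=d_r^{\pi_p,[\tau_1]}(s),\qquad B=\tau_1,\qquad \lambda=b\,\tau_1^{1-m}.$$

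*The target $j_0$.* All quantities in this paragraph are at horizon $\tau_1$ unless marked. By Lemma B.3(1), the expected number of steps at which $\pi_p$ departs from $\sigma$ is at most $nm\,b^{1/m}=\delta/2$.

The performance difference identity (Kakade and Langford, 2002) gives
$$V_r(j_0)-d_r^{\pi_p}(j_0)=\sum_{s,e}d_r^{\pi_p}(s,e)\big(V_s(j_0)-Q(s,e)\big),$$
where $Q\ge0$ is the optimal action value for $j_0$. The bracket vanishes when $e=\sigma(s)$. Otherwise it is at most $V_r(j_0)/\delta$, by Lemma B.1. Using Lemma B.1 again,
$$d_r^{\pi_p}(j_0)\ \ge\ \tfrac12V_r(j_0)\ \ge\ \tfrac\delta2\,\frac{\tau_1}\tau\,V_r^{[\tau]}(j_0)\ =\ \tfrac\delta2\,V_r^{[\tau]}(j_0)\,e^{\ell_0-S}.$$

*The other targets.* The hypotheses of Lemma B.3(2) hold, because $\nu(r)\ge1$ and $\tau_1\ge\tau_0$. With Lemma B.1, this gives
$$d_r^{\pi_p,[\tau_1]}(j)\ \ge\ \frac\lambda{\tau_0}\,c\,V_r^{[\tau_0]}(j)\,e^{\ell_j-y}\ \ge\ cb\delta\,\frac{\tau_1^{1-m}}\tau\,V_r^{[\tau]}(j)\,e^{\ell_j-y}.$$
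Since $\tau_1^m\le e^{\ell_0-y}$, the right-hand side is at least $cb\delta\,V_r^{[\tau]}(j)\,e^{\ell_j-S}$.

Inequality (8) and $cb\le1/2$ finish the proof. ∎

### C.3. Proof of Proposition 4.1

We use induction on $n$. If $|X|=1$, the uniform policy shows that $(X,1,r)$ is $A^{-m}$-good. Lemma C.2 with $\tau_0=\delta=1$ then covers every horizon.

Let $|X|=n\ge2$. If $g(\tau)\le\eta_n$, apply Lemma C.1. Otherwise, since $g$ is continuous and $g(1)=0$, there is $\tau_0\in(1,\tau)$ with $g(\tau_0)=\eta_n$. Apply Lemma C.1 at $\tau_0$, and then Lemma C.2 with $\delta=\eta_n$.

Every constant depends only on $n$, $A$ and $m$. Take $c_n$ to be the smallest of these constants and $c_{n-1}$. ∎

### C.4. Proof of Theorem 3.2

**A policy for one excursion.** Consider the stopped game on $\mathcal S$ with $\tau=2D$. Since $(1-1/\tau)^t\ge1-t/\tau$, we have $h(r,s)\ge1/2$ for every $s$.

Fix a joint action $e_0$. For each $s$ with $w_s>0$, take the target $j_s=(s,e_0)$ with the level
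$$\ell_s=(\ln\tau)(\ln w_s)/\mathsf H_m .$$
Gibbs' inequality, $\sum_sq_s\ln w_s+\mathrm{Ent}(q)\le0$, gives $\Phi_\tau(\ell)\le0$.

Let $\pi$ be given by Proposition 4.1, and let $h^\pi(s)$ be its probability of reaching $s$ from $r$ before stopping. We have
$$d_r^\pi(j_s)\le h^\pi(s)V_s(j_s),\qquad V_r(j_s)=h(r,s)V_s(j_s),\qquad V_s(j_s)\ge1 .$$
Hence $h^\pi(s)\ge c_ne^{\ell_s}/2$. After a small perturbation of each player's policy, we may assume that $\pi$ has full support and that
$$h^\pi(s)\ \ge\ \tfrac{c_n}4\,(2D)^{-\ln(1/w_s)/\mathsf H_m}\qquad\text{whenever }w_s>0. \tag{9}$$

**Returning to $r$.** Let $f(s)\in[0,D]$ be the minimal expected time to reach $r$ from $s$, with $f(r)=0$. Let $\sigma$ be a deterministic policy attaining it.

Every $\pi_p$ has full support and is irreducible, so its stationary distribution is continuous in $p$. Apply Lemma B.3 with
$$\nu_p=\mu_{\pi_p},\qquad B=1,\qquad\lambda=(2mnD)^{-m}.$$
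Write $\mu$ for the resulting stationary distribution. For $s\ne r$,
$$(P_{\pi_p}f)(s)\le f(s)-1+D\big(1-\pi_p(\sigma(s)|s)\big),$$
and $(P_{\pi_p}f)(r)\le f(r)-1+(D+1)$. Average these inequalities over $\mu$ and use Lemma B.3(1). This gives
$$0\le-1+\tfrac12+(D+1)\mu(r).$$
Hence $\mu(r)\ge1/(4D)\ge\lambda$, which also proves the theorem for $s=r$.

Lemma B.3(2) now applies with $\tau_0=\tau$. The stationary flow therefore satisfies
$$F(v,v'):=\mu(v)P_{\pi_p}(v,v')\ \ge\ (\lambda/\tau)\,d_r^\pi(v)\,P_\pi(v,v').$$

**Hitting times.** Fix $s\ne r$ with $w_s>0$. Any trajectory from $r$ to $s$ leaves every set $U$ with $r\in U$ and $s\notin U$. So the flow $F$ out of each such set is at least $\lambda h^\pi(s)/\tau$. It follows that the edges with $F\ge\lambda h^\pi(s)/(\tau n^2)$ contain a directed path from $r$ to $s$, with fewer than $n$ edges.

Consider an edge $v\to v'$ of this path. Run excursions of $\pi_p$ from $v$ until one that begins with this edge is completed. Excursions have mean length $1/\mu(v)$. By Wald's identity the expected total time is $1/F(v,v')$, so
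$$T^{\pi_p}_{v\to v'}+T^{\pi_p}_{v'\to v}\le1/F(v,v').$$
Summing along the path gives
$$\frac1{\mu(s)}\ \le\ T^{\pi_p}_{r\to s}+T^{\pi_p}_{s\to r}\ \le\ \frac{n^3\tau}{\lambda\,h^\pi(s)} .$$
Substituting $\tau$, $\lambda$ and (9) proves the theorem for the policy $\pi_p$. ∎

## D. Analysis of the tree games

### D.1. Proof of Theorem 3.1

Fix a product policy and a stationary distribution $\mu$ for it. At an internal node $v$, let $x_a$ be the probability that all players choose $a$, and let $z$ be the probability of disagreement.

The $m$ joint actions in which exactly one player chooses $1$ are all disagreements. The product of their probabilities is $x_0^{m-1}x_1$. By the inequality of arithmetic and geometric means,
$$z\ \ge\ m\,x_0^{1-\theta}x_1^\theta . \tag{10}$$

Let $I(va)=\mu(v)x_a/M$ be the stationary flow into the child $va$, and set $I(\text{root})=1$. At a leaf, $\mu=I$. At an internal node,
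$$\mu(v)\,z\le I(v). \tag{11}$$
This is trivial at the root. Elsewhere it holds because a disagreement leaves $v$, and inflow equals outflow.

If the policy is irreducible, all these quantities are positive. Then (10) and (11) give
$$(1-\theta)\ln I(v0)+\theta\ln I(v1)\ \le\ \ln I(v)-\ln(mM).$$
Apply this along the random descent that defines $q$. We obtain
$$\sum_sq_s\ln\mu(s)\le-\mathbb E[\text{depth}]\,\ln(mM).$$
The chain rule gives $\mathrm{Ent}(q)=\mathsf H_m\,\mathbb E[\text{depth}]$, which proves the first claim. For $m=2$ and the complete tree, the depth is always $k$, which proves the second. ∎

**Remark D.1.** For $m=2$ and the complete tree, irreducibility is not needed. At each node choose the child $a$ with the smaller $x_a$, breaking ties towards $0$. Then $z\ge2x_a$ by (10), so $I(va)\le I(v)/(2M)$ by (11). The leaf reached in this way depends only on the policy. It has mass at most $(2M)^{-k}$ under every stationary distribution of that policy.

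### D.2. Proof of Corollary 3.3

For the upper bound, take $w$ uniform in Theorem 3.2 and use $T_{s\to s'}\le T_{s\to r}+T_{r\to s'}$.

For the lower bound, we use the tree of Tunstall (1967). Starting from the root, repeatedly split a leaf of largest probability until there are $l=\lceil n/2\rceil$ leaves. Each split preserves the inequality $\min_sq_s\ge\theta\max_sq_s$. Hence $\max_sq_s\le m/l$, and so $\mathrm{Ent}(q)\ge\ln(n/(2m))$.

This tree has $2l-1\le n$ nodes and depth at most $l-1$. Take $M=(D-1)/(l-1)$, so that $M\ge D/n\ge1$ and the diameter is at most $D$. Theorem 3.1 gives the stated bound on $1/\mu_\star$, and $L_\star\ge1/\mu_\star$. ∎

## E. Proof of Theorem 3.4

### E.1. Lower bound

We use the two-point method (Tsybakov, 2009). Under the reference law $\mathbb P_0$, rewards are fair signs at the leaves and zero elsewhere.

**A rarely visited leaf.** Under $\mathbb P_0$, the pairs $\pi_t$ converge almost surely to a random pair $\pi_\infty$. For each state $v$, the variables $\mathbb 1\{s_{t+1}=v\}-P_{\pi_t}(s_t,v)$ are bounded martingale differences, so their averages tend to zero. Hence every limit point of the empirical state distribution is stationary for $\pi_\infty$.

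By Remark D.1, almost surely some leaf has upper visit frequency at most $(2M)^{-k}$. There are $2^k$ leaves, so one fixed leaf $s$ has this property with probability at least $2^{-k}$.

Let $N_s$ be the number of visits to $s$ in the first $N$ steps, and put $\Gamma=2N(2M)^{-k}$. For large $N$,
$$\mathbb P_0(N_s\le\Gamma)\ge\tfrac34\,2^{-k}.$$

**Two alternatives.** Put $\epsilon^2=2^{-k}/(4\Gamma)$, so that $\epsilon\le1/2$ for large $N$. Under $\mathbb P_\pm$, the reward of player 1 at $s$ is a sign with mean $\pm\epsilon(a^1-a^2)$. All other rewards are as under $\mathbb P_0$.

Under $\mathbb P_+$, a player who always chooses $1$ at $s$ has nonnegative expected reward at every step. Starting from $s$, her first expected reward is $\epsilon$ times the probability that her opponent chooses $0$. The same holds under $\mathbb P_-$ with the two actions exchanged. Therefore, for every pair, the Nash gaps at $s$ in the two games sum to at least $2\epsilon$.

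Let $\zeta_t=\mathbb 1\{s_t=s\}(a_t^1-a_t^2)R_t$, where $R_t$ is the reward of player 1. The likelihood ratios of $\mathbb P_\pm$ with respect to $\mathbb P_0$ are $Z_\pm=\prod_{t<N}(1\pm\epsilon\zeta_t)$. Thus
$$\mathcal R_N\ \ge\ \epsilon\,\mathbb E_0\big[\min\{Z_+,Z_-\}\big].$$

**Bounding the likelihood ratios.** Let $\Sigma$ be the sum of the $\zeta_t$ over those times $t<N$ that are among the first $\lfloor\Gamma\rfloor$ visits to $s$. Under $\mathbb P_0$ it is a martingale sum with $\mathbb E_0\Sigma^2\le\Gamma$. By Chebyshev's inequality, $\mathbb P_0(\epsilon|\Sigma|>1)\le2^{-k}/4$.

So with probability at least $2^{-k-1}$, both $N_s\le\Gamma$ and $\epsilon|\Sigma|\le1$ hold. On this event, the inequality $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$ gives
$$\ln Z_\pm\ge-1-\epsilon^2\Gamma\ge-5/4 .$$
Consequently, for all large $N$,
$$N\mathcal R_N^2\ \ge\ N\epsilon^2\,4^{-k-1}e^{-5/2}\ =\ \frac{e^{-5/2}}{32}\,(M/4)^k\ \ge\ \frac{(M/4)^k}{400}.$$
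∎

### E.2. Upper bound

Modify the kernel so that each player's action is independently replaced by a uniform one with probability $1/(4D)$. The joint action then changes with probability at most $1/(2D)$.

Let $f\in[0,D]$ be the minimal expected time to reach a given state in the original game. Under a policy attaining $f$, the modified kernel decreases $f$ by at least $1/2$ in expectation at each step before arrival. So the modified game has diameter at most $2D$.

Apply Theorem 3.2 to the modified game with uniform $w$, and absorb the random replacements into the policy. We obtain a pair $\pi$ in the original game that gives every joint action probability at least $(4AD)^{-2}$. It satisfies
$$\mu_\pi(s)\,\pi(e|s)\ \ge\ c(n,A)\,D^{-\log_2n-5}\qquad\text{for all }(s,e).$$

The learner plays $\pi$ forever, so it is convergent. It estimates each mean reward $R(s,e)$ by the empirical mean $\hat R(s,e)$, or by $0$ if there is no sample. It outputs a stationary equilibrium of the estimated game, optimal from all states.

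Every value in the estimated game is within $\|\hat R-R\|_\infty/(1-\gamma)$ of its true value. Hence
$$\max_s\mathrm{NG}_s(\hat\pi_N)\le2\|\hat R-R\|_\infty/(1-\gamma).$$

The state-action trajectory does not depend on the rewards. Conditionally on it, the mean squared error at $(s,e)$ is at most $1/\max\{N_{s,e},1\}$, where $N_{s,e}$ is the number of visits.

In a finite irreducible chain, visit frequencies deviate from their limits by any fixed amount with exponentially small probability. Therefore
$$N\,\mathbb E\big[1/\max\{N_{s,e},1\}\big]\to1/\big(\mu_\pi(s)\pi(e|s)\big).$$
Bounding the squared maximal error by the sum of the squared errors gives
$$\limsup_{N\to\infty}N\mathcal R_N^2\ \le\ \frac4{(1-\gamma)^2}\sum_{s,e}\frac1{\mu_\pi(s)\pi(e|s)}\ \le\ \frac{C''(n,A)\,D^{\log_2n+5}}{(1-\gamma)^2}.$$
∎
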